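# Optimal Feature Rankings Characterize Generalized Additive Models among Continuous, Nowhere Flat Models

Claude

*Autonomous unpublished manuscript*

*A converse to the optimality of sorting, for three or more features*

**Summary.** For an additive model, one sort of the features gives a minimum sufficient reason and a minimum change at every threshold [1]. This paper proves the converse. Take a continuous model with at least three features that is *nowhere flat*: no feature can range over an open set without effect. Suppose that each instance, each choice of plausible values and each of the two directions of a decision has a ranking whose prefixes give minimum sufficient reasons at all thresholds. Then the model is a generalized additive model (GAM), a strictly increasing function of a sum of one-feature terms. The same holds for minimum changes. The proof needs no smoothness and no monotonicity, and the ranking may come from any method at any cost.

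Two further theorems concern models that increase in each real feature. For smooth models with bounded derivatives and slopes bounded away from zero, nearly optimal rankings force the model to be near a GAM. For analytic models with positive slopes, a condition on the second derivatives decides whether optimal rankings exist in one direction.

## 1 Claims and scope

The EBaMl paper [1] shows that sorting solves two queries of Barceló et al. [2] for an Explainable Boosting Machine (EBM) with one margin and no interaction terms. Similar results hold for linear models [2, 3] and other additive models [4, 5]. With interactions the worst case is hard [6], and [1] gives a model on which its sort fails.

These results do not say which individual models have an optimal ranking. They leave room for a better attribution method that ranks the features of a non-additive model correctly. Claim 1 settles the question for continuous, nowhere flat models.

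**Claim 1 (the converse).** Let $f$ be continuous and nowhere flat, with at least three features. The features may be vectors. Every query, in both directions, has an optimal ranking for sufficient reasons iff $f$ is a GAM. The same holds for minimum changes (Theorem 1).

**Claim 2 (a finite witness).** If such an $f$ is not a GAM, then for each of the two kinds of explanation there is a query on at most 27 inputs that defeats every ranking. At some threshold the ranking needs at least $3/2$ times the minimum number of features. The same query defeats every close enough approximation of $f$, including a tree ensemble or a binned EBM with interactions (Corollary 1).

**Claim 3 (nearly optimal rankings).** Let $f$ on $(0,1)^n$ have $r\ge3$ bounded continuous derivatives, and let its slopes be bounded below by a positive constant. If the best ranking always comes within $\rho$ of the best score, then $f$ is within $O(n^2\rho^{1-2/r})$ of a GAM (Theorem 2).

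**Claim 4 (one direction).** Let $f$ be analytic on a box, with positive slopes. Optimal rankings for raising the score always exist iff, at each point and for each three features, the largest of the three numbers $\partial_i\partial_jf/(\partial_if\,\partial_jf)$ occurs at least twice. A greedy rule then finds them (Theorem 3).

**Earlier work.** Debreu [7] derives additivity from *independence*: every comparison of two inputs survives a change of a feature that they share. An optimal ranking asks for much less on its face. It concerns only the best sets, and it may change with each query. Sections 3 to 5 bridge this gap.

The closure property of Lemma 5 is the octahedron condition of web geometry, and the lattice of Lemma 8 follows the classical construction [8]. Section 6 uses the derivative test for separability of Leontief [9]. The rule that the largest of three numbers occurs twice comes from greedy optimization and gross substitutes [10, 11]. There the greedy must stay optimal after the addition of any linear function. Here the model is fixed and only the query varies.

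Known impossibility theorems for attributions assume that the method is complete and linear [12], or continuous in the instance [13]. Claim 1 assumes neither. To the author's knowledge, no converse of this kind was known.

## 2 Model

**Glossary.**

| Term | Meaning |
|---|---|
| feature | An element $i$ of $I=\{1,\dots,n\}$, with $n\ge3$. Its value set $X_i$ is a nonempty connected open subset of $\mathbb R^{d_i}$, with $d_i\ge1$. |
| model | A function $f$ from $X=\prod_iX_i$ to $\mathbb R$. |
| context | A value for each feature except one. |
| section | The function of one feature that remains when a context is fixed. |
| nowhere flat | No section is constant on a nonempty open set. |
| GAM | A model $g(\sum_is_i(x_i))$, with each $s_i$ continuous, and with a link $g$ that is continuous and strictly increasing on the range of the sum. |
| ranking | An order of $I$. The *prefix* $T_k$ holds its first $k$ features. |

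**Notation 1. (query and reach).** A *query* has an instance $c\in X$, a finite set $P_i\subseteq X_i$ of plausible values with $c_i\in P_i$ for each $i$, and a direction $\varepsilon\in\{1,-1\}$. The *reach* of $S\subseteq I$ is

$$M(S)=\max\{\varepsilon f(x): x_i\in P_i \text{ for } i\in S,\ x_i=c_i \text{ for } i\notin S\}.$$

The reach does not decrease when $S$ grows. A threshold $\tau>\varepsilon f(c)$ gives the decision $\varepsilon f<\tau$. A set $F$ is *sufficient* iff $M(I\setminus F)<\tau$. A set $S$ *can flip* the decision iff $M(S)>\tau$. For an additive model these are the notions of [1] with zero deviations.

**Notation 2. (optimal ranking).** Fix a query. A ranking is *R-optimal* if, at each threshold that has a sufficient set, some prefix is a smallest sufficient set. It is *C-optimal* if, at each threshold where some set can flip, some prefix is a smallest such set. The letters stand for reason and change.

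**Notation 3. (cube).** Two inputs $x$ and $y$ span a *cube* with base $x$. Write $a_S$ for the value of $f$ at the input that follows $y$ on $S$ and $x$ elsewhere. Abbreviate $a_0=a_\varnothing$, $a_{12}=a_{\{1,2\}}$, $M_{12}=M(\{1,2\})$, and so on. The names $1,2,3$ stand for any three distinct features. Features that an argument does not mention stay fixed.

**Lemma 1. (prefixes).** *A ranking is R-optimal iff each $T_k$ minimizes $M(I\setminus F)$ among the sets $F$ of size $k$. It is C-optimal iff each $T_k$ maximizes $M(S)$ among the sets $S$ of size $k$.*

If each prefix is best for its size, then it works at every threshold where a set of that size works. If a set of size $k$ is strictly better than $T_k$, put $\tau$ strictly between the two reaches. That set works, and no prefix of length at most $k$ does.

**Definition 1. (obstruction).** Take a query in which the features $1,2,3$ have at most three plausible values each, and every other feature has one. It is an *obstruction* of type (R) or (C) if

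$$\text{(R)}\qquad M_3<\min(M_1,M_2)\quad\text{and}\quad M_{12}<\min(M_{13},M_{23}),$$

$$\text{(C)}\qquad M_3>\max(M_1,M_2)\quad\text{and}\quad M_{12}>\max(M_{13},M_{23}).$$

**Lemma 2. (obstructions defeat rankings).** *An obstruction (R) has no R-optimal ranking, and an obstruction (C) has no C-optimal ranking. In both cases each ranking needs, at some threshold, at least $3/2$ times the minimum number of features.*

In both cases the only best set of size 1 is $\{3\}$, and the only best set of size 2 is $\{1,2\}$. A ranking misses one of them. At the threshold from Lemma 1 it needs at least two features where one is enough, or at least three where two are enough.

## 3 Saddles and closure

Sections 3 and 4 use one **standing assumption**: $f$ is continuous and nowhere flat, and at least one of the two types of obstruction never occurs. Queries have both directions, so $-f$ meets the same assumption.

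A value $v$ is a *crossing point* of a section $\varphi$ at level $t=\varphi(v)$ if each neighbourhood of $v$ contains points with $\varphi>t$ and points with $\varphi<t$. A function *straddles* $t$ on a set if it takes values above and below $t$ there.

**Warning.** A section may be monotone on no interval, so its local extrema may be dense. The next lemma replaces the arguments that a derivative would give.

**Lemma 3. (crossing points).**

*(a) A section that straddles $t$ on a connected open set has a crossing point at level $t$ in that set. Hence each neighbourhood of a crossing point at level $t$ contains crossing points at all levels near $t$.*

*(b) Let $H$ be $f$ as a function of two features. If $H$ straddles $t$ on a product $K\times V$ of connected open sets, then some section along $K$ and some section along $V$ straddle $t$ within this product.*

*(c) Take finitely many variables, each with the value set of a feature, and countably many conditions. Each condition names a variable $v$ and a section whose context does not involve $v$. It says that $v$ is a crossing point, or that the value at $v$ differs from a given continuous function of the other variables. Then the assignments that meet all conditions are dense.*

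⟨1⟩1 (a) holds. The level set of $t$ has no interior. So the closures of $\{\varphi>t\}$ and $\{\varphi<t\}$ cover the connected set, and they meet.

⟨1⟩2 (b) holds. Suppose that no section along $V$ straddles $t$. Then $K$ is covered by the set where the section is at least $t$ on all of $V$ and the set where it is at most $t$ on all of $V$. Both are closed in $K$ and nonempty, so they meet. This gives a constant section. The other case is symmetric.

⟨1⟩3 (c) holds. A condition of the second kind fails on a closed set. A condition of the first kind fails only if, for some $k$, the value $v$ maximizes or minimizes its section on the open ball of radius $1/k$ around $v$. These are countably many closed sets. If one of these sets had an interior, a section would be constant on an open set. Baire's theorem gives the claim.

⟨1⟩4 **Q.E.D.**

A *saddle* is a cube on two features with $\min(a_0,a_{12})>\max(a_1,a_2)$. Any corner may serve as the base. So a saddle is a square in which both values on one diagonal exceed both values on the other.

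**Lemma 4. (no saddle).** *The model has no saddle.*

**ASSUME:** a saddle on the features 1 and 2. **PROVE:** both types of obstruction occur.

⟨1⟩1 An obstruction (C) occurs.

- ⟨2⟩1 A small perturbation keeps the saddle. By Lemma 3(c), assume that $a_0\ne a_{12}$ and that $x_3$ is a crossing point at both high corners. Take the lower of these corners as the base, so $a_0<a_{12}$.
- ⟨2⟩2 Choose $y_3$ near $x_3$ with $a_3>a_0$. If it is near enough, then $a_3$, $a_{13}$ and $a_{23}$ are below $a_{12}$.
- ⟨2⟩3 **Q.E.D.** The query with instance $x$, sets $P_i=\{x_i,y_i\}$ and $\varepsilon=1$ satisfies (C).

⟨1⟩2 **Let** $A(\xi)=f(\xi,x_2,x_3)$ and $B(\xi)=f(\xi,y_2,x_3)$. By Lemma 3(c), perturb $x_2,y_2,x_3$ so that two facts hold for each rational point $\xi\in X_1$. First, $A(\xi)\ne B(\xi)$. Second, $x_3$ is a crossing point in the contexts $(\xi,x_2)$ and $(\xi,y_2)$. Put

$$U_A=\{A>B\},\quad U_B=\{B>A\},\quad \mathrm{hi}=\max(A,B),\quad \mathrm{lo}=\min(A,B).$$

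The saddle gives $p\in U_A$, $q\in U_B$ and an open interval $J$ that lies above lo and below hi at both points. For the rest of the proof, suppose that no obstruction (R) occurs.

⟨1⟩3 If $K\subseteq U_B$ is connected and open, and $\mathrm{hi}(K)$ contains an open interval $J'$, then $\mathrm{hi}(U_A)$ misses $J'$. The same holds with $A$ and $B$ exchanged, and with lo in place of hi.

- ⟨2⟩1 The variants follow by an exchange of $x_2$ and $y_2$, and by a change of $f$ to $-f$. For the first statement, suppose that $t=A(r)\in J'$ for some $r\in U_A$. The point $r$ can be taken rational.
- ⟨2⟩2 Let $k\in K$ be a crossing point of $B$ at level $t$. Choose $t_0$ with $\max(A(k),B(r))<t_0<t$. Choose balls $N_k$ around $k$ and $N_3$ around $x_3$ such that $f(\xi,x_2,v)<t_0$ on $N_k\times N_3$.
- ⟨2⟩3 By ⟨1⟩2, some $v\in N_3$ has $f(r,x_2,v)>t$. On a small ball $N_r$ around $r$, we then have $B<t_0<A<f(\cdot,x_2,v)$.
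- ⟨2⟩4 The set $A(N_r)$ is a nondegenerate interval that contains $t$, and $B(N_k)$ is a neighbourhood of $t$. So some rational $k'\in N_k$ and some $r'\in N_r$ have a common value $t'=B(k')=A(r')$. By ⟨1⟩2, some $v'\in N_3$ has $f(k',y_2,v')>t'$.
- ⟨2⟩5 **Q.E.D.** Take the instance $(k',x_2,x_3)$, the sets $\{k',r'\}$, $\{x_2,y_2\}$, $\{x_3,v,v'\}$, and $\varepsilon=1$. Then $M_3<t_0<t'=M_1=M_2=M_{12}$, while $M_{13}$ and $M_{23}$ exceed $t'$. This is (R).

⟨1⟩4 **Let** $K_p$ be the component of $p$ in $U_A$, and $K_q$ the component of $q$ in $U_B$. The set $X_1$ is connected, so they have boundary points $z_p$ and $z_q$ in $X_1$. At these points $A=B$. Call the two values $\ell_p$ and $\ell_q$, and shrink $J$ so that its closure misses both. If $\ell_p$ is below $J$, then $J\subseteq\mathrm{hi}(K_p)$. If it is above, then $J\subseteq\mathrm{lo}(K_p)$. The same holds for $q$.

⟨1⟩5 By ⟨1⟩3, the values $\ell_p$ and $\ell_q$ lie on different sides of $J$. By symmetry, assume that $\ell_q$ is below and $\ell_p$ is above. Then ⟨1⟩3 shows that $\mathrm{hi}(U_A)$ and $\mathrm{lo}(U_B)$ miss $J$.

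⟨1⟩6 **Let** $\Omega$ be the component of $z_q$ in $\{\mathrm{lo}<\sup J\}$, and let $E=\{\xi\in\Omega:A(\xi)\ge\sup J\}$. Then $E=\Omega$.

- ⟨2⟩1 $E$ is closed in $\Omega$. It is also open, because $E\subseteq U_A$, the set $U_A$ is open, and $A$ takes no value in $J$ on $U_A$.
- ⟨2⟩2 The set $\Omega$ misses $z_p$, so it has a boundary point where $\mathrm{lo}=\sup J$. Hence some rational $\xi\in\Omega$ has $\mathrm{lo}(\xi)\in J$. By ⟨1⟩2 and ⟨1⟩5, this point lies in $U_A$ and has $A(\xi)\ge\sup J$.
- ⟨2⟩3 **Q.E.D.** The set $E$ is nonempty and $\Omega$ is connected.

⟨1⟩7 **Q.E.D.** The point $z_q\in\Omega$ has $A(z_q)=\ell_q<\sup J$. This contradicts ⟨1⟩6, so an obstruction (R) occurs.

**Lemma 5. (closure).** *Take a cube on three features with $a_1=a_2=a_3$. If at least two of $y_1,y_2,y_3$ are crossing points of their sections through $x$, then $a_{12}=a_{13}=a_{23}$.*

**ASSUME:** such a cube, with common value $t$, and the three values $a_{ij}$ are not all equal. **PROVE:** both types of obstruction occur.

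⟨1⟩1 We may assume that all three $y_i$ are crossing points and that $a_0<t$. Indeed, move the remaining $y_i$ to a nearby crossing point whose level differs from $a_0$, by Lemma 3(c). Move the other two to nearby crossing points at that level, by Lemma 3(a). The values $a_{ij}$ stay unequal. Change $f$ to $-f$ if needed.

⟨1⟩2 Each $a_{ij}$ is at least $t$, by Lemma 4. One of the three is strictly the smallest or strictly the largest. Call it $a_{12}$.

⟨1⟩3 **Case** $a_{12}$ is the smallest. Move $y_3$ slightly, so that $a_0<a_3<t$ and $a_{12}$ stays the smallest. Use $P_i=\{x_i,y_i\}$.

- ⟨2⟩1 With instance $x$ and $\varepsilon=1$, we have $M_3<t=M_1=M_2$ and $M_{12}=a_{12}<\min(M_{13},M_{23})$. This is (R).
- ⟨2⟩2 Lemma 4 on the face $a_3,a_{13},a_{23},a_{123}$ gives $a_{123}\ge\min(a_{13},a_{23})>a_{12}$.
- ⟨2⟩3 With instance $y$ and $\varepsilon=-1$, we have $M_3=-a_{12}>\max(M_1,M_2)$ and $M_{12}=-a_3>-t=M_{13}=M_{23}$. This is (C).

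⟨1⟩4 **Case** $a_{12}$ is the largest. Move $y_3$ slightly, so that $t<a_3<a_{12}$, neither $a_{13}$ nor $a_{23}$ equals $t$, and $a_{12}$ stays the largest.

- ⟨2⟩1 The query with instance $x$, sets $P_i=\{x_i,y_i\}$ and $\varepsilon=1$ satisfies (C).
- ⟨2⟩2 Lemma 4 gives $a_{13}>t$ and $a_{23}>t$. On the face $a_1,a_{12},a_{13},a_{123}$ it then gives $a_{123}>t$. So $\min(a_3,a_{13},a_{23},a_{123})>\max(a_1,a_2)$ and $a_{12}>\max(a_{13},a_{23})$.
- ⟨2⟩3 These two inequalities survive a small perturbation. By Lemma 3(c), assume that $y_1$ and $y_2$ are crossing points of the sections through $y$. Choose $y_1'$ near $y_1$ and $y_2'$ near $y_2$ with $f(y_1',y_2,y_3)<a_{123}$ and $f(y_1,y_2',y_3)<a_{123}$.
- ⟨2⟩4 Take the instance $y$, the sets $\{y_1,y_1',x_1\}$, $\{y_2,y_2',x_2\}$, $\{y_3,x_3\}$, and $\varepsilon=-1$. Then $-M_3=\min(a_{123},a_{12})$ exceeds $-M_1$ and $-M_2$. The number $-M_{12}$ is as close as we wish to the minimum in ⟨2⟩2, while $-M_{13}\le a_2$ and $-M_{23}\le a_1$. This is (R).

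⟨1⟩5 **Q.E.D.** by ⟨1⟩3 and ⟨1⟩4.

## 4 Each feature has one order

This section shows that the context cannot reverse the effect of a feature. A reversal must pass through a tie. Closure makes a tie persist on an open set, and a well-chosen pair of values cannot behave in this way.

Write $H(\xi,s)=f(\xi,s,x_3)$, with $\xi\in X_1$ and $s\in X_2$.

**Lemma 6. (ties spread).** *Let $H(y,s_0)=H(y',s_0)=t$. Suppose that $H(\cdot,s_0)$ and $H(y,\cdot)$ both straddle $t$. Then $H(y,\cdot)=H(y',\cdot)$ on some nonempty open set.*

⟨1⟩1 **Let** $\xi$ be a crossing point of $H(\cdot,s_0)$ at level $t$. The section $f(\xi,s_0,\cdot)$ is not constant. After a change of $f$ to $-f$ if needed, some $v$ has $f(\xi,s_0,v)>t$.

⟨1⟩2 Some $s_1$ has $H(\xi,s_1)>t$. Choose $s_1$ with $H(y,s_1)>t$ and $H(\xi,s_1)\ne t$. If $H(\xi,s_1)<t$, then some $\xi'$ near $\xi$ has $H(\xi',s_0)>t>H(\xi',s_1)$. The square $\{y,\xi'\}\times\{s_0,s_1\}$ is then a saddle, against Lemma 4.

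⟨1⟩3 Some ball $K$ near $\xi$ satisfies $H(\cdot,s_0)<t$, $H(\cdot,s_1)>t$ and $f(\cdot,s_0,v)>t$. This follows from ⟨1⟩1, ⟨1⟩2 and continuity.

⟨1⟩4 By Lemma 3(b) on $K\times X_2$, some section $H(\cdot,s)$ straddles $t$ on $K$. This stays true for all $s$ in a ball $V$.

⟨1⟩5 Each ball $V'\subseteq V$ contains a point $s$ with $H(y,s)=H(y',s)$.

- ⟨2⟩1 By Lemma 3(b) and (a), there are $x_1\in K$ and a crossing point $s\in V'$ of $H(x_1,\cdot)$ at level $t$.
- ⟨2⟩2 By ⟨1⟩3, the section $f(x_1,s_0,\cdot)$ straddles $t$. Let $y_3$ be a crossing point at this level.
- ⟨2⟩3 **Q.E.D.** Apply Lemma 5 with base $(x_1,s_0,x_3)$, once to $(y,s,y_3)$ and once to $(y',s,y_3)$. It gives $H(y,s)=f(x_1,s,y_3)=H(y',s)$.

⟨1⟩6 **Q.E.D.** The equality holds on a dense subset of $V$, and so on $V$.

**Lemma 7. (one order).** *If two values of a feature satisfy $f(y_0,z)<f(y,z)$ in one context $z$, they satisfy it in every context.*

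⟨1⟩1 A strict inequality cannot reverse between contexts that differ in one feature.

**Assume** $H(y_0,s^+)<H(y,s^+)$ and $H(y_0,s^-)>H(y,s^-)$. **Prove** a contradiction.

- ⟨2⟩1 By Lemma 3(c), assume that $y$ is a crossing point of $H(\cdot,s^+)$, and that $s^+$ and $s^-$ are crossing points of $A=H(y,\cdot)$. Put $t^\pm=A(s^\pm)$. Fix a path in $X_2$ from $s^+$ to $s^-$.
- ⟨2⟩2 Call $\xi$ *generic* if $H(\xi,s)\ne A(s)$ for every rational $s$. Generic points are dense, by Lemma 3(c). Assume that $y_0$ is generic.
- ⟨2⟩3 There are finite sets $Y_<\subseteq\{H(\cdot,s^+)<t^+\}$ and $Y_>\subseteq\{H(\cdot,s^+)>t^+\}$ of generic points, with $y_0\in Y_<$, such that $H(\cdot,s)$ is constant on neither set for any $s$ on the path. Indeed, both open sets are nonempty. For a given $s$, each contains two generic points with different values. The same two points serve all nearby $s$, and the path is compact.
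- ⟨2⟩4 Let $e^-$ be the first point of the path with $A=t^-$. Let $e^+$ be the last point up to $e^-$ with $A=t^+$. From $e^+$ to $e^-$, the value of $A$ stays in the closed interval between $t^+$ and $t^-$.
- ⟨2⟩5 If $H(\xi,s^+)<t^+$, then $H(\xi,e^+)\le t^+$. Otherwise take $s$ near $s^+$ with $A(s)>t^+>H(\xi,s)$. The square $\{\xi,y\}\times\{s,e^+\}$ is then a saddle. The same argument applies with the inequalities reversed, and to $s^-$ and $e^-$.
- ⟨2⟩6 So at $e^+$ we have $H\le A$ on $Y_<$ and $H\ge A$ on $Y_>$. At $e^-$ we have $H(y_0,e^-)\ge A(e^-)$. Hence there is a first point $s_0$ from $e^+$ to $e^-$ at which some $y'\in Y_<\cup Y_>$ has $H(y',s_0)=A(s_0)$. Call this value $t$.
- ⟨2⟩7 At $s_0$ we still have $H\le t$ on $Y_<$ and $H\ge t$ on $Y_>$. By ⟨2⟩3, the section $H(\cdot,s_0)$ straddles $t$. By ⟨2⟩1 and ⟨2⟩4, so does $A$.
- ⟨2⟩8 **Q.E.D.** Lemma 6 gives $H(y',s)=A(s)$ at some rational $s$. But $y'$ is generic.

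⟨1⟩2 A strict inequality cannot reverse between any two contexts. Pass from one context to the other, one feature at a time. Perturb $y$ so that none of these finitely many contexts gives a tie, and apply ⟨1⟩1 at each step.

⟨1⟩3 A strict inequality cannot become a tie. Suppose that $f(y_0,z)<f(y,z)$ and $f(y_0,z')=f(y,z')$. The points $\xi$ with $f(y_0,z)<f(\xi,z)<f(y,z)$ form a nonempty open set. By ⟨1⟩2, the section in the context $z'$ is constant on it.

⟨1⟩4 **Q.E.D.** by ⟨1⟩2 and ⟨1⟩3.

## 5 The converse

A function $G$ on a product is *independent* if, for each coordinate $s$, the sign of $G(p,s)-G(q,s)$ does not depend on $s$. Here $p$ and $q$ give values to all other coordinates. The proof uses the following theorem.

**Debreu's theorem [7].** *Let $f$ be a continuous, independent function on a product of connected separable spaces, and let it depend on at least three coordinates. Then there are continuous functions $s_i$ such that $f(x)\le f(x')$ iff $\sum_is_i(x_i)\le\sum_is_i(x_i')$.*

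Debreu states independence for every set of shared coordinates. That form follows from the one above by a change of one shared coordinate at a time.

**Lemma 8. (closure gives independence).** *Let $G$ be continuous and strictly increasing in each coordinate on an open box $Q\subseteq\mathbb R^n$. Suppose that in each cube on three coordinates, $a_1=a_2=a_3$ implies $a_{12}=a_{13}=a_{23}$. Then $G$ is independent.*

⟨1⟩1 Each $w\in Q$ lies in an open box $N$ on which $G$ is independent.

- ⟨2⟩1 Choose $u\in Q$ above $w$ in each coordinate. Write $G(o;u_i)$ for the value at $o$ with coordinate $i$ replaced by $u_i$. For $o$ slightly below $w$ in each coordinate, there are levels with $G(w)<t'<t''<\min_iG(o;u_i)$. Let $N$ be an open box around $w$, between $o$ and $u$, on which $G<t'$.
- ⟨2⟩2 Put $t_0=G(o)$. For $t\in[t_0,t'']$, define $x_i(t)$ by $G(o;x_i(t))=t$. Choose $t_1$ slightly above $t_0$. While $t_k\le t''$, put $t_{k+1}=G(x_1(t_k),x_2(t_1),o_3,\dots,o_n)$.
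- ⟨2⟩3 By compactness the steps $t_{k+1}-t_k$ have a positive lower bound. So there is a last index $K$ with $t_K\le t''$. By uniform continuity the largest step tends to zero as $t_1$ tends to $t_0$.
- ⟨2⟩4 For nonnegative integers $k_i$ with sum $m\le K$, the lattice point $(x_1(t_{k_1}),\dots,x_n(t_{k_n}))$ has the value $t_m$.
  - ⟨3⟩1 This holds by definition if at most one $k_i$ is positive. For the other points, use induction on $m$ and view $k_i$ as a number of units held by coordinate $i$.
  - ⟨3⟩2 Let $i,j,l$ be distinct, and let $i$ and $j$ hold a unit each. Then a move of one unit from $j$ to $l$ keeps the value. To see this, remove the two units and apply closure at that base. Its three neighbours have the value $t_{m-1}$ by induction.
  - ⟨3⟩3 These moves lead to $(m-1,1,0,\dots,0)$. First move a unit to coordinate 2 if it is empty. Then move all units outside coordinate 2 to coordinate 1. Finally move each extra unit from 2 to 3, and from 3 to 1.
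  - ⟨3⟩4 **Q.E.D.** The last point has the value $t_m$ by ⟨2⟩2.
- ⟨2⟩5 For $v\in N$, let $k_i(v_i)$ be the largest $k\le K$ with $x_i(t_k)\le v_i$, and let $\sigma(v)=\sum_ik_i(v_i)$. For small steps, $t_{K-n}>t'$. Then $\sigma(v)<K-n$, because otherwise a lattice point of value $t_{K-n}$ lies below $v$. So ⟨2⟩4 gives $t_{\sigma(v)}\le G(v)<t_{\sigma(v)+n}$.
- ⟨2⟩6 **Q.E.D.** Let $G(p,s)<G(q,s)$ in $N$. For small enough steps, ⟨2⟩5 gives $\sigma(q,s)-\sigma(p,s)\ge n$. This difference does not depend on $s$. So ⟨2⟩5 gives $G(p,s')<G(q,s')$ for each $s'$ allowed by $N$.

⟨1⟩2 If $p\ne q$ and $G(p,s)=G(q,s)$, then a path joins $p$ to $q$ on which $G(\cdot,s)$ is constant. Move the coordinates with $p_i<q_i$ a fraction $\lambda$ of the way to $q$, and move the others a fraction $\mu$. For each $\lambda\in[0,1]$, exactly one $\mu\in[0,1]$ keeps the value. It depends continuously on $\lambda$ and runs from 0 to 1.

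⟨1⟩3 The set of $s$ with $G(p,s)=G(q,s)$ is open. Divide the path of ⟨1⟩2 into finitely many pieces, each inside one box of ⟨1⟩1. The ends of each piece stay tied for all nearby $s$.

⟨1⟩4 **Q.E.D.** This set is also closed. So the difference $G(p,s)-G(q,s)$ is always zero or never zero, and its sign is constant.

**Theorem 1. (the converse).** *Let $f$ be continuous and nowhere flat, with $n\ge3$. The following are equivalent.*

*(a) $f$ is a GAM.*

*(b) Every query has an R-optimal ranking.*

*(c) Every query has a C-optimal ranking.*

*(d) At least one of the two types of obstruction never occurs.*

*In this case, the sort by decreasing $M(\{i\})$ is both R-optimal and C-optimal.*

⟨1⟩1 (a) implies (b), (c) and the last sentence. This is the argument of [1]. Put $d_i=\max_{v\in P_i}\varepsilon s_i(v)-\varepsilon s_i(c_i)$. Then $M(S)$ is a strictly increasing function of $\sum_{i\in S}d_i$. The $k$ largest $d_i$ maximize this sum and minimize the sum over the complement. Apply Lemma 1.

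⟨1⟩2 Each of (b) and (c) implies (d), by Lemma 2.

⟨1⟩3 (d) implies (a).

- ⟨2⟩1 Let $u_i$ be one fixed section of feature $i$. Its range $Q_i$ is a nondegenerate interval. By Lemma 7, $f(x)=G(u_1(x_1),\dots,u_n(x_n))$ for a function $G$ that is strictly increasing in each coordinate.
- ⟨2⟩2 $G$ is continuous. A compact box in $\prod_iQ_i$ lies in the image of a product of paths, which is compact. So a convergent sequence in the box lifts to a sequence in which each subsequence has a convergent subsequence. Now use the continuity of $f$.
- ⟨2⟩3 Each interior point of $Q_i$ is the level of a crossing point of $u_i$. By Lemma 7, that point is a crossing point in every context. So Lemma 5 gives closure for $G$ on the interior of its domain. By Lemma 8, $G$ is independent there.
- ⟨2⟩4 $G$ is independent on its whole domain. Let $G(p,s)<G(q,s)$. Some coordinate of $p$ can be raised, which gives $p'$ with $G(p',s)<G(q,s)$. Approximation by interior points gives $G(p',s')\le G(q,s')$ for every $s'$. Hence $G(p,s')<G(q,s')$.
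- ⟨2⟩5 **Q.E.D.** So $f$ is independent, and Debreu's theorem gives $f=g(\sum_is_i)$ with $g$ strictly increasing. The link maps an interval onto an interval, so it is continuous.

⟨1⟩4 **Q.E.D.** by ⟨1⟩1 to ⟨1⟩3.

**Corollary 1. (approximations fail too).** *Let $f$ be continuous, nowhere flat and not a GAM. For each type, there are an obstruction on at most 27 inputs and a number $\eta>0$ with this property: the query is an obstruction for every function that is within $\eta$ of $f$ on these inputs.*

Theorem 1 gives both obstructions, and their inequalities are strict. The approximation need not be continuous or nowhere flat. So a sequence of models in which every query has an R-optimal ranking cannot converge pointwise to $f$. The same holds for C-optimal rankings.

**Corollary 2. (interaction terms).** *Let $f$ be continuous and nowhere flat. Suppose that one pair of features does not interact, so that $a_{12}-a_1-a_2+a_0=0$ in every cube on this pair. Then the conditions of Theorem 1 hold iff $f$ is a sum of one-feature terms.*

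Let $f=g(\sum_is_i)$. An interior value $u$ of the sum is a sum of interior values of the $s_i$. So $g(u+\alpha+\beta)-g(u+\alpha)-g(u+\beta)+g(u)=0$ for all small $\alpha$ and $\beta$. A continuous solution is affine near $u$. Hence $g$ is affine. The other direction is immediate.

**Corollary 3. (two margins).** *Let $f(x)=\min(\alpha\cdot x,\beta\cdot x)$ on $\mathbb R^n$, with all entries of $\alpha$ and $\beta$ nonzero. The conditions of Theorem 1 hold iff $\beta$ is a positive multiple of $\alpha$, or the two vectors differ in at most one entry.*

The model is continuous and nowhere flat, and it is a GAM in both listed cases. Conversely, let it be a GAM, and let $\alpha_k\ne\beta_k$. On a bounded set of the other features, a very large $x_k$ selects one margin and a very negative $x_k$ selects the other. Independence shows that the two vectors without entry $k$ are positive multiples of each other. If this holds for two indices $k$, a third index shows that the two factors agree.

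## 6 Nearly optimal rankings

**Notation 4. (regret and distance).** The *regret* of a ranking is the largest amount by which a prefix misses the best reach for its size, in the sense of Lemma 1. Take the smallest regret of a ranking, and then the supremum over all queries. Call the result $\rho(f)$. There is one version for reasons and one for changes, and the next theorem holds for each. Let $d(f)$ be the infimum of $\sup|f-f'|$ over all GAMs $f'$.

For real features, put

$$\kappa_{ij}=\frac{\partial_i\partial_jf}{\partial_if\,\partial_jf}.$$

Let $f$ be three times continuously differentiable, with positive slopes. Fix a base $x$. For small $u\ge0$, choose $y_i$ so that $a_i=a_0+u$. Then $y_i-x_i=u/\partial_if(x)+O(u^2)$, and Taylor's formula gives

$$a_{ij}=a_0+2u+\kappa_{ij}(x)\,u^2+O(u^3).\tag{1}$$

**Theorem 2. (stability).** *Let $X=(0,1)^n$, $r\ge3$ and $L\ge1$. Let the partial derivatives of $f$ of orders 1 to $r$ be continuous and at most $L$ in absolute value, and let $\partial_if\ge1/L$. Then*

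$$\tfrac12\,\rho(f)\ \le\ d(f)\ \le\ C\,n^2\,\rho(f)^{1-2/r},$$

*where $C$ depends only on $L$ and $r$.*

All constants in this proof depend only on $L$ and $r$.

⟨1⟩1 The left inequality holds. Each reach of $f$ is within $\sup|f-f'|$ of the reach of a GAM $f'$. Use the optimal ranking of $f'$.

⟨1⟩2 We always have $d(f)\le nL$, so assume that $\rho(f)$ is below a small constant. **Let** $\delta>\rho(f)$ be small. Put $h=\delta^{1/r}$ and $\gamma=h^{r-2}=\delta^{1-2/r}$.

⟨1⟩3 Let $x_1,x_2,x_3\le1-3Lh$ and $0\le u\le h$. In the cube of (1), the three values $a_{ij}$ differ by $O(\delta)$.

- ⟨2⟩1 For $u\le2\delta$, this follows from the bounds on the slopes. Assume $u>2\delta$.
- ⟨2⟩2 Use $P_i=\{x_i,y_i\}$. The instance $x$ with $\varepsilon=1$ has $M_S=a_S$. The instance $y$ with $\varepsilon=-1$ has $M_S=-a_{\{1,2,3\}\setminus S}$.
- ⟨2⟩3 A move of $y_3$ that changes $a_3$ by $\delta$ changes $a_{13}$ and $a_{23}$ by at most $L^2\delta$. If $a_{12}$ exceeds both by $(L^2+1)\delta$, raise $a_3$ by $\delta$. If it is below both by this amount, lower $a_3$ by $\delta$.
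- ⟨2⟩4 **Q.E.D.** In each case, ⟨2⟩2 gives one obstruction of each type, with both gaps at least $\delta$. Every ranking then has regret at least $\delta$, which is impossible. So the largest and the smallest $a_{ij}$ are within $(L^2+1)\delta$ of the middle one.

⟨1⟩4 At the points of ⟨1⟩3, $\kappa_{12}-\kappa_{13}=O(\gamma)$. The function $u\mapsto a_{12}-a_{13}$ has $r$ bounded derivatives. By ⟨1⟩3, its Taylor polynomial of degree $r-1$ is $O(\delta+h^r)=O(\delta)$ on $[0,h]$. So its quadratic coefficient is $O(\delta/h^2)$. Now use (1).

⟨1⟩5 The same bound holds everywhere. Let the vector $v$ lower by $3Lh$ those of $x_1,x_2,x_3$ that exceed $1/2$. The finite difference of order $r-2$ of $\kappa_{12}-\kappa_{13}$ at $x$, with step $v$, is $O(h^{r-2})$. All its terms except the one at $x$ are covered by ⟨1⟩4.

⟨1⟩6 Put $q_{ij}=\log(\partial_if/\partial_jf)$. There are continuous functions $\lambda_i=O(1)$ with $q_{ij}(x)=\lambda_i(x_i)-\lambda_j(x_j)+O(n\gamma)$.

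- ⟨2⟩1 For $l\notin\{i,j\}$, we have $\partial_lq_{ij}=\partial_lf\cdot(\kappa_{il}-\kappa_{jl})=O(\gamma)$.
- ⟨2⟩2 Fix $o\in X$. Let $x^S$ follow $x$ on $S$ and $o$ elsewhere. For one chosen $l\ne i$, put $\lambda_i(x_i)=q_{il}(x^{\{i\}})+\log\partial_lf(o)$. By ⟨2⟩1, another choice of $l$ changes this by $O(\gamma)$.
- ⟨2⟩3 **Q.E.D.** By ⟨2⟩1, $q_{ij}(x)=q_{ij}(x^{\{i,j\}})+O(n\gamma)$. Write $q_{ij}=q_{il}-q_{jl}$ for a third feature $l$. Reset $x_j$ in the first term and $x_i$ in the second, at a cost of $O(\gamma)$. Then use ⟨2⟩2.

⟨1⟩7 **Let** $s_i$ be an antiderivative of $e^{\lambda_i}$. In the coordinates $w_i=s_i(x_i)$, the domain is a box with sides $O(1)$. By ⟨1⟩6, the partial derivatives of $f$ in these coordinates differ from each other by $O(n\gamma)$. So $f$ changes by $O(n^2\gamma)$ along any segment on which $\sum_iw_i$ is constant.

⟨1⟩8 **Q.E.D.** Let $g(t)$ be the value of $f$ at the point of the main diagonal of this box with $\sum_iw_i=t$. Then $g$ is continuous and strictly increasing, and $f-g(\sum_is_i)=O(n^2\gamma)$. Let $\delta$ tend to $\rho(f)$.

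The loss can also be measured in features. Lemma 2 gives a factor of at least $3/2$ on an obstruction. The largest possible factor follows from the known analysis of online bidding [14].

**Proposition 1. (the factor 4).** *For each model, each query and each kind of explanation, some ranking needs at most 4 times the minimum number of features at every threshold. No smaller constant works for all quadratic polynomials.*

⟨1⟩1 For the upper bound, list best sets of sizes $1,2,4,\dots$ in turn, end with $I$, and skip repeated features. If $k\ge1$ features are enough, a prefix of length less than $4k$ contains a best set of size at least $k$.

⟨1⟩2 For the lower bound, take disjoint blocks of sizes $1,\dots,N$. Use $c=0$, $P_i=\{0,1\}$ and $\varepsilon=1$. Let $j_k$ be the sum of the features in the block of size $k$. For reasons, take $f=\sum_k2^kj_k(2-j_k)$. For changes, take $f=\sum_k2^kj_k(j_k-k+1)/k$.

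⟨1⟩3 In both cases, the effect of a set on the reach is the sum of $2^k$ over the blocks that it contains. So for each $k$ there is a threshold at which a set works iff it contains a block of size at least $k$.

⟨1⟩4 **Q.E.D.** List the block sizes in the order in which a ranking completes them. By [14], for each $\alpha<4$ and all large $N$, every such list has a target $k\le N$ for which the sum up to the first entry that is at least $k$ exceeds $\alpha k$.

## 7 Decisions in one direction

Some applications need only one direction. A rejected applicant, for example, asks only how to raise the score. More models have optimal rankings in this case.

**Theorem 3. (one direction).** *Let $f$ be real-analytic on an open box in $\mathbb R^n$, with each $\partial_if>0$. The following are equivalent.*

*(a) Every query with $\varepsilon=1$ has a C-optimal ranking.*

*(b) Every query with $\varepsilon=-1$ has an R-optimal ranking.*

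*(c) At each point and for each three features, the largest of $\kappa_{12},\kappa_{13},\kappa_{23}$ occurs at least twice.*

*In this case, the rule that adds the best next feature at each step gives an optimal ranking.*

⟨1⟩1 In (a), $M(S)=a_S$ for $x=c$ and $y_i=\max P_i$. In (b), $M(I\setminus F)=-a_F$ for $y=c$ and $x_i=\min P_i$. So both statements say that each cube with $x\le y$ has a ranking whose prefixes maximize $a_S$ for their sizes. All cubes below have $x\le y$.

⟨1⟩2 If (c) fails, then (a) and (b) fail. Let $\kappa_{12}$ be strictly the largest at $x$. By (1), $a_{12}$ is strictly the largest for small $u>0$. Raise $y_3$ slightly. The best single feature is then 3, and the best pair is $\{1,2\}$.

⟨1⟩3 **Assume** (c) from now on. For distinct $l,i,j$, either $\kappa_{li}\ge\kappa_{ij}$ everywhere or $\kappa_{lj}\ge\kappa_{ij}$ everywhere. Indeed, the product of the three pairwise differences is zero. By analyticity, one difference is identically zero. By (c), its two terms are the largest everywhere, and one of them involves $l$.

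⟨1⟩4 In each cube, $a_l\ge\max(a_i,a_j)$ implies $a_{ij}\le\max(a_{li},a_{lj})$. This step is the Spence–Mirrlees argument [15].

- ⟨2⟩1 By ⟨1⟩3 and symmetry, assume $\kappa_{li}\ge\kappa_{ij}$ everywhere. Then $\theta=\partial_lf/\partial_jf$ does not decrease when feature $i$ rises.
- ⟨2⟩2 Lower $y_l$ until $a_l=a_j$. This does not raise $a_{li}$. A level curve in the plane of $j$ and $l$ joins the corner $a_j$ to the corner $a_l$. Along it, feature $j$ falls at the rate $\theta$ per unit of feature $l$.
- ⟨2⟩3 **Q.E.D.** Follow the same curve with feature $i$ at $y_i$. By ⟨2⟩1, the value of $f$ does not decrease. So $a_{ij}\le a_{li}$.

⟨1⟩5 Let $S$ be nonempty, let $l\notin S$, and let $a_l\ge a_j$ for all $j\in S$. Then $l$ can replace some element of $S$ without a decrease of $a_S$.

- ⟨2⟩1 Use induction on $|S|$, over all cubes. The case $|S|=1$ is the assumption.
- ⟨2⟩2 Otherwise choose $i\in S$ with the largest $a_{li}$. By ⟨1⟩4, $a_{ij}\le a_{li}$ for each other $j\in S$.
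- ⟨2⟩3 **Q.E.D.** Move feature $i$ of the base to $y_i$. By ⟨2⟩2, the induction hypothesis applies to $l$ and $S\setminus\{i\}$ in the new cube.

⟨1⟩6 **Q.E.D.** By ⟨1⟩5, a best single feature lies in a best set of each positive size. Move it to its upper value and repeat with the other features.

An example is $f=\sum_A\varphi_A(\sum_{i\in A}x_i)$, where the groups $A$ partition the features and each $\varphi_A$ is analytic and concave with a positive slope. Here $\kappa_{ij}$ is zero across groups and has one common nonpositive value inside each group, so (c) holds. By Corollary 2, the special case $\log(x_1+x_2)+x_3$ on $(0,\infty)^3$ is not a GAM. Theorem 1 therefore needs both directions.

## 8 Limits

- **Flat parts.** Theorem 1 is false without its assumption on flat sections. The model $\max_ix_i$ is not a GAM. It is a pointwise limit of GAMs, so it has optimal rankings by Lemma 1. The paper does not classify models with flat parts. The theorem still applies to any product of smaller connected open value sets, on three or more features, where such a model is nowhere flat.
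- **Finite bins.** The paper does not classify models on finite sets. It reaches them only as approximations, through Corollary 1.
- **Two features.** With two features every model has an optimal ranking, because only the first position matters.
- **One threshold.** A ranking here serves all thresholds of its query. For a single known threshold, a smallest explanation can always be put first.
- **The size of the failure.** Theorem 1 gives no lower bound on the gaps of an obstruction. Theorem 2 bounds the regret from below only for smooth increasing models. The paper does not decide whether its exponent $1-2/r$ can be replaced by 1, or whether the factor $n^2$ is needed.
- **Deviations.** The scores are exact. The paper does not treat the confidence margins of [1].
- **Verification.** No statement has been checked by a proof assistant. Debreu's theorem and the lower bound for online bidding are cited without proof.
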